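# The Complexity of Optimal Auctions for Bidders with Ex Post ROI Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder with an ex post return on investment (ROI) constraint requires, at every bid profile, that her obtained value be at least $M$ times her payment. Lv, Bei, Zheng and Wu characterized the truthful auctions for such bidders and asked for the revenue-optimal way to sell one item to several of them. We show that, unlike Myerson's auction for $M=1$, this auction cannot be evaluated in polynomial time. For every fixed rational $M>1$, computing the allocation of an optimal randomized dominant-strategy auction at a given bid profile is EXP-hard, even within additive error $1/3$, and exponential time suffices. Here $M$ is public, the number of bidders is part of the input, and the values are independent with explicitly listed, non-identical finite distributions. The bound applies to auctions that are optimal or exponentially close to optimal. We also solve the single-bidder case of their second question, in which the ROI target is private too. For every finitely supported joint distribution of value and target, we describe an optimal menu and compute it with quadratically many arithmetic operations.

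## 1 Introduction

Advertisers on auto-bidding platforms commonly state a target for their return on investment (ROI), the ratio between the value they obtain and the money they spend. A large campaign may be content to meet its target on average. A campaign that wins only a few auctions needs the *ex post* version of the constraint, which must hold at every realized profile of bids.

Lv, Bei, Zheng and Wu [14] studied this constraint with private values and public targets. They showed that the first half of Myerson's theory [15] survives: truthful auctions are given by monotone allocation rules and an explicit payment formula. They also found the optimal auction for one bidder with decreasing marginal revenue (DMR). They left two questions open. The main one asks for the optimal auction of one item to several bidders. The other asks what happens when the targets are private.

The first question appears to lie close to Myerson's setting. There is one item, each bidder has one private number, and these numbers are independent. One might therefore expect a modified virtual value, or some other rule that a platform could evaluate when the bids arrive. We prove that in general there is no efficient rule of any kind.

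### 1.1 Our Results

Our main result, Theorem 2, says that optimal auctions can carry out arbitrary exponential-time computations. Fix a public rational target $M>1$, common to all bidders, and a language $L\in\mathsf{EXP}$. For each input length we construct independent finite value distributions, and we encode each input $w$ as a bid profile. In *every* optimal auction, bidder 1 wins at this profile with probability at least $0.99$ if $w\in L$, and at most $0.01$ otherwise.

It follows, with no complexity assumption, that no deterministic polynomial-time algorithm evaluates an optimal auction. Unless $\mathsf{EXP}\subseteq\mathsf{P/poly}$, optimal auctions do not have polynomial-size circuits either, even after unlimited preprocessing of the distributions. Computing the optimal revenue is also EXP-hard. An exponential-size linear program solves these problems, so EXP is the right class. Our distributions are irregular and non-identical, and the revenue loss we tolerate is exponentially small. The results do not exclude approximation schemes.

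Next, we turn to private targets. For one bidder with any finitely supported joint distribution of value and target, Theorem 8 gives an optimal menu and a quadratic dynamic program that finds it. Under a positive dependence condition, the menu is obtained by drawing successive tangents to revenue curves. So a second private parameter leaves the single-bidder problem tractable, whereas competition makes the single-parameter problem intractable.

### 1.2 Related Work

Optimal auctions under *ex ante* ROI constraints are studied in [9, 1], and the ex post utility model appears in [3]. Besides [14], the closest work is that of Zhuang et al. [18]. They characterize truthfulness with private targets and approach the best deterministic revenue. For one bidder, they reduce the problem to convex pricing, and solve it when the value is public or when the target is public and DMR holds. They leave the fully private case open. Section 4 starts from their reduction and the demand-profile formula of nonlinear pricing [17]. The analogous problem for a private budget is solved in [4, 6]. Berzack et al. [2] identify a family of buyer constraints under which Myerson-style auctions remain revenue-optimal.

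A second line of work concerns complexity. For $M=1$, the optimal auction for finite distributions is computable in polynomial time [15, 8]. Known hardness results include #P-hardness with several items [5, 13], and NP-hardness for deterministic auctions with correlated bidders [16]. Randomized auctions can be optimized by a linear program over all profiles [7]. The use of complexity theory to rule out characterizations follows Gopalan et al. [10].

Our reduction starts from the non-signaling proofs for EXP of Kalai, Raz and Rothblum [12]. The idea of using these proofs to obtain linear programs that stay hard under approximation is due to Kalai, Raz and Regev [11].

## 2 Preliminaries

We use the model of [14]. One item is sold to $n$ bidders. Bidder $i$ has an *initial value* $t_i$, an ROI target $M_i$, and a *value* $v_i=t_i/M_i$. If she wins with probability $x$ and pays $p$ in expectation, her utility is $M_iv_ix-p$ when $p\le v_ix$, and $-\infty$ otherwise. Except in Section 4, every $M_i$ equals a fixed public rational $M>1$.

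An auction assigns to each bid profile payments $p_i\ge0$ and allocations $x_i\geq 0$ with $\sum_i x_i\le1$. It is *truthful* if it is dominant-strategy incentive compatible and individually rational at every profile. A *market* is a list of independent finite distributions of positive values, with all values and probabilities given as binary-encoded rationals. We write $\mathrm{OPT}$ for the largest expected revenue of a truthful auction. A truthful auction is *$\beta$-optimal* if its revenue is at least $\mathrm{OPT}-\beta$.

We need one direction of the characterization in [14]. Suppose that, for all fixed bids of the others, each bidder's allocation $x(\cdot)$ is a non-decreasing, right-continuous step function. Let $\tilde p(v)=vx(v)-\int_0^vx$. Then the payment
$$p(v)=M\tilde p(v)-\max_{0\le z\le v}\{M\tilde p(z)-zx(z)\}$$
makes the auction truthful.

**Lemma 1.** *Fix a bidder with support $v_0<\dots<v_J$, and fix the other bids. In a truthful auction, her outcomes $(x_k,p_k)$ satisfy*
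$$0\le x_0\le\dots\le x_J\le1,\qquad 0\le p_k\le v_kx_k,\qquad p_k-p_{k-1}\le Mv_k(x_k-x_{k-1}).\tag{1}$$
*Conversely, let $(x,p)$ be defined on the support of a market and satisfy (1) and $\sum_ix_i\le1$ throughout. Then some truthful auction rounds bids down to the support, allocates according to $x$, and charges at least $p$.*

*Proof.* The second condition is individual rationality. The third holds because type $k$ can afford outcome $k-1$. If $x_k<x_{k-1}$, these two conditions give $p_k\le v_{k-1}x_k$, so type $k-1$ can afford outcome $k$. By the third condition she strictly prefers it, a contradiction.

For the converse, allocate nothing if some bid lies below its support. The payment formula charges type $k$
$$\min_{0\le j\le k}\Big\{v_jx_j+M\sum_{j<l\le k}v_l(x_l-x_{l-1})\Big\},$$
which is at least $p_k$ by (1). ∎

## 3 The Complexity of Optimal Auctions for Multiple Bidders

**Theorem 2 (Universality).** *Fix a rational $M>1$ and a language $L\in\mathsf{EXP}$. From $1^\ell$ one can compute in polynomial time a market and a rational $\beta>0$, and from $w\in\{0,1\}^\ell$ a profile $\mathbf v(w)$ in its support, such that every $\beta$-optimal auction satisfies*
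$$x_1(\mathbf v(w))\ge0.99\ \text{ if } w\in L,\qquad x_1(\mathbf v(w))\le0.01\ \text{ if } w\notin L.$$

The theorem covers every optimal auction, so the seller cannot avoid it by choosing a convenient one. Also, the market depends only on the length of $w$, so the difficulty lies in responding to the bids. We record the consequences here and defer their proofs to Appendix B.

**Corollary 3.** *Fix a rational $M>1$.*

1. *Given a market and a profile, of total size $N$, some optimal auction can be evaluated in time $2^{\mathrm{poly}(N)}$. For every choice of optimal auctions, computing the allocation within $1/3$ is EXP-hard. For some $c>0$, no deterministic algorithm does so in time $O(2^{N^c})$.*
2. *No randomized polynomial-time algorithm draws the winner of an optimal auction unless $\mathsf{EXP}=\mathsf{BPP}$. No polynomial-size randomized circuits, one per market, do so unless $\mathsf{EXP}\subseteq\mathsf{P/poly}$.*
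3. *Computing $\mathrm{OPT}$ is EXP-hard under polynomial-time reductions with two queries.*
4. *Theorem 2 also holds for distributions with continuous piecewise linear densities, with probability at least $0.98$ over a random perturbation of $\mathbf v(w)$.*

We prove Theorem 2 in three steps.

1. We express $L$ by a succinct linear system that tolerates exponentially small errors.
2. We encode this system in a convex *balancing problem*, in which profiles are distinguished only through a weighted sum of their coordinates.
3. We realize the balancing problem, up to small errors, as the dual of an auction problem.

Step 3 is where the ROI constraints enter.

### 3.1 Array Programs

For $\alpha\in\{0,1\}^m$, let $\alpha^{j\leftarrow b}$ denote $\alpha$ with bit $j$ set to $b$.

**Definition 1 (Array Program).** An array program consists of a number $m$ in unary, unknown *arrays* $Y:\{0,1\}^m\to\mathbb R$, a closed rational interval $I_Y$ for each array, and equations of two kinds:
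$$Y_0(\alpha)=Y_1(\alpha)+Y_2(\alpha)\quad\text{(sum)},\qquad Y(\alpha^{j\leftarrow b})=Y'(\alpha^{j\leftarrow b'})\quad\text{(copy)}.$$
Each equation involves distinct arrays and is imposed for all $\alpha$. In a *$\tau$-solution*, every array takes values in its interval and every equation holds within $\tau$.

**Lemma 4 (Step 1).** *Let $L\in\mathsf{EXP}$. From $1^\ell$ one can compute in polynomial time rationals $\tau,D\in(0,1]$ and an array program with $m\ge\ell$, all intervals inside $[-1,1]$, and an array $Y^*$ with interval $[-D,D]$. The program has a $0$-solution. In every $\tau$-solution, whenever $\alpha$ begins with $w\in\{0,1\}^\ell$,*
$$|Y^*(\alpha)|\le D/4\ \text{ if } w\in L,\qquad Y^*(\alpha)\ge3D/4\ \text{ if } w\notin L.\tag{2}$$
*Given one word $w$, one can instead make (2) hold for this $w$ at every $\alpha$.*

We defer the proof to Appendix A.

### 3.2 From Array Programs to Balancing Problems

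**Definition 2 (Balancing Problem).** Each player $i\in[n]$ has a number of states $K_i\in\{1,2,3\}$, a positive integer weight $g_i$, and a convex piecewise linear function $\varphi_i:\mathbb R\to\mathbb R$ with explicitly listed rational pieces. We require that $K_1=K_2=1$ and that $\varphi_1$ is non-increasing. The set of profiles is $A=\prod_i\{0,\dots,K_i-1\}$, and the *level* of a profile is $G(a)=\sum_ig_ia_i$. The problem is to minimize, over $\pi:A\to\mathbb R$,
$$\Phi(\pi)=\sum_{i=1}^n\mathbb E\,\varphi_i(\mathbb E_i\pi)-\mathbb E[G\pi].$$
Here $\mathbb E$ is the uniform average over $A$, and $\mathbb E_i$ is the uniform average over $a_i$ alone.

An *$i$-line* is the set of profiles obtained by fixing $a_{-i}$. Its *base level* is $G(a)-g_ia_i$. In Step 3, $\pi(a)$ will be a rescaled shadow price of the item at profile $a$.

**Lemma 5 (Step 2).** *From a program as in Lemma 4 one can compute in polynomial time a balancing problem $\Phi_0$ with $\varphi_1=0$, integers $B$ and $s^*$ with $0\le s^*\le B-2$, and a rational $\kappa>0$. There is a polynomial-time bijection $\alpha\mapsto a(\alpha)$ from $\{0,1\}^m$ to the profiles of level $s^*$, and the following hold.*

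*(a) For every $\kappa$-Lipschitz $\psi:\mathbb R\to\mathbb R$, the function $\Phi_0(\pi)+\mathbb E\psi(\pi)$ has a minimizer. Each minimizer satisfies $|\pi|\le B-1$, and there is a $\tau$-solution with $\pi(a(\alpha))=s^*+Y^*(\alpha)$ for all $\alpha$. At all other profiles, $|\pi(a)-s^*|\ge D$.*

*(b) The function $\varphi_2(s)-\kappa(D-|s-s^*|)^+$ is convex.*

*Proof.* **Players.** Players 1 and 2 have one state and weight 1. In addition, we introduce:

- two *rails* $(j,0)$ and $(j,1)$ for each bit $j\in[m]$;
- one *flag* for each array and each equation;
- one *dial*.

Rails and flags have two states, off and on. The dial has three. Give each pair of rails, each flag, and the dial its own digit position $d$, and give the corresponding players weight $10\cdot3^d$. There are no carries. A level therefore records exactly the flags, the dial, and the number of rails that are on in each pair. It does not record which rail is on.

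Let $[F,k]$ be the level at which one rail of each pair is on, the set of flags that are on is $F$, and the dial is at $k$. Its profiles correspond to the strings $\alpha\in\{0,1\}^m$, where rail $(j,\alpha_j)$ is on. Let $[F]_j$ be the level obtained from $[F,0]$ by turning pair $j$ off. Its profiles correspond to the strings $\alpha_{-j}$.

**Encoding the equations.** We declare some levels *special* and some lines *marked*. A link $s\overset{i}{\leftrightarrow}s'$ means that both levels are special, and that all $i$-lines with base level $\min(s,s')$ are marked.

For each array $Y$, the level $[\{Y\},0]$ is special and has interval $I_Y$. All other special levels have interval $[-1,1]$. Put $s^*=[\{Y^*\},0]$.

For a copy equation $e$, and for both $(X,c)=(Y,b)$ and $(X,c)=(Y',b')$, add the chain
$$[\{X\},0]\overset{e}{\longleftrightarrow}[\{X,e\},0]\overset{(j,c)}{\longleftrightarrow}[\{X,e\}]_j\overset{X}{\longleftrightarrow}[\{e\}]_j.$$
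For a sum equation $e$, add the chains
$$[\{Y_0\},0]\overset{e}{\longleftrightarrow}[\{Y_0,e\},0]\overset{Y_0}{\longleftrightarrow}[\{e\},0],$$
$$[\{Y_k\},0]\overset{e}{\longleftrightarrow}[\{Y_k,e\},0]\overset{\text{dial}}{\longleftrightarrow}[\{Y_k,e\},k]\overset{Y_k}{\longleftrightarrow}[\{e\},k]\qquad(k=1,2),$$
and mark the dial lines with base level $[\{e\},0]$.

Call $\delta:A\to\mathbb R$ *admissible* if it lies in the given interval on each special level and vanishes elsewhere. Read the array $Y$ from $\delta$ at level $[\{Y\},0]$.

A line marked by a link contains exactly two special profiles, so a zero sum on it transfers a number with a change of sign. For a copy equation, the two chains deliver $-Y(\alpha^{j\leftarrow b})$ and $-Y'(\alpha^{j\leftarrow b'})$ to the same profile. For a sum equation, the chains deliver $Y_0(\alpha)$, $-Y_1(\alpha)$ and $-Y_2(\alpha)$ to one marked dial line. Different equations share no intermediate level, and each instance of an equation uses at most nine lines. Hence:

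- every $0$-solution extends to an admissible $\delta$ with zero sum on all marked lines;
- an admissible $\delta$ whose marked sums are at most $\tau/9$ in absolute value gives a $\tau$-solution.

**The convex functions.** Let $\Gamma=\max G$, and put
$$B=\Gamma+2,\qquad\omega=\frac1{4n(\Gamma+1)},\qquad\kappa=\frac{\omega\tau}{18|A|}.$$
For $i\ge3$, let $T_i=\{s-kg_i: s\text{ special},\ 0\le k<K_i\}$, and let $\Lambda_i\subseteq T_i$ be the base levels of the marked $i$-lines. With $\bar g_i=g_i(K_i-1)/2$, define
$$\varphi_i(\bar g_i+u)=\omega\max_{h\in T_i}\Big\{hu-\frac{h^2}2+\mathbf 1[h\in\Lambda_i]\,|u-h|\Big\}.$$
This function is convex and $1/(4n)$-Lipschitz. The elements of $T_i$ are multiples of 10, and $hu-h^2/2=u^2/2-(u-h)^2/2$. So the maximum is attained at $h$ whenever $|u-h|\le1$.

Call a number in $[0,\Gamma]$ *relevant* if it equals $0$, $\Gamma$, or $h+kg_i$ for some $i\geq3$, $h\in T_i$ and $0\le k<K_i$. There are polynomially many relevant numbers. The *window* of a relevant $s$ is $s$ plus its interval if $s$ is special, and $\{s\}$ otherwise. Define a continuous $\varphi_2$ by $\varphi_2(0)=0$ and the following slopes:

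- $-5$ to the left of all windows;
- $s-\omega(n-3)s$ on the window of $s$;
- $s+5$ from the window of $s$ to the next window, or to $+\infty$ if there is none.

Since $0\le\omega(n-3)s\le1/4$, this function is convex, and its slope jumps by at least 4 at each window endpoint. This proves (b).

**The minimizers.** To a profile $a$, assign the window of $G(a)$ if this level is relevant. Otherwise assign the single point at the left end of the next window. The function $s\mapsto\varphi_2(s)-G(a)s$ has slope at most $-4$ to the left of the assigned set, and at least $4$ to its right. It enters the objective with weight $1/|A|$. All other terms together are $1/(2|A|)$-Lipschitz in $\pi(a)$. Projecting $\pi(a)$ onto its assigned set therefore strictly improves the objective. So minimizers exist and lie in the box formed by these sets. This gives the two bounds in (a).

On this box, put $\delta=\pi-G$ at special profiles and $\delta=0$ elsewhere. Then $\delta$ ranges over all admissible functions. A line with no special profile contributes a constant. On an $i$-line that contains a special profile and has base level $h$, all levels are relevant, and
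$$\varphi_i(\mathbb E_i\pi)=\omega\big(h^2/2+h\,\mathbb E_i\delta+\mathbf 1[h\in\Lambda_i]\,|\mathbb E_i\delta|\big).$$
The linear terms add up to
$$\omega\sum_{i\ge3}\mathbb E[(G-g_ia_i)\delta]=\omega(n-3)\,\mathbb E[G\delta].$$
This cancels the non-constant part of $\mathbb E[\varphi_2(\pi)-G\pi]$. Thus, on the box,
$$\Phi_0(\pi)=\text{const}+\frac\omega{|A|}\sum_{\text{marked lines }Q}\Big|\sum_{a\in Q}\delta(a)\Big|.$$
The term $\mathbb E\psi(\pi)$ varies by at most $2\kappa$ on the box. Comparing a minimizer with the extension of a $0$-solution, we find that each marked sum is at most $2\kappa|A|/\omega=\tau/9$ in absolute value. This proves (a). ∎

### 3.3 From Balancing Problems to Auctions

We first rewrite the revenue from one bidder, with the other bids fixed. For a distribution on $v_0<\dots<v_J$, let $S_k=\Pr[v\ge v_k]$, $r_k=v_kS_k$ and $r_{J+1}=0$. Define an increasing sequence by
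$$H_0=1,\qquad(M-1)v_kH_k=(Mv_k-v_{k-1})H_{k-1},\tag{3}$$
and put $d_k=M(r_k-r_{k+1})$ and $c_k=(M-1)r_kH_k$. The sequence $H$ is the discrete form of the first-price allocation $v^{1/(M-1)}$ found in [14].

**Lemma 6.** *If $(x,p)$ satisfies (1), there are $\zeta_0,\dots,\zeta_J\ge0$ such that $x_k\le H_k(\zeta_0+\dots+\zeta_k)$ and the expected payment is*
$$R=\sum_kd_kx_k-\sum_kc_k\zeta_k.$$
*For $z\in[0,1]$, the* standard menu
$$x_k=\min(1,zH_k),\qquad p_0=v_0z,\qquad p_k=p_{k-1}+Mv_k(x_k-x_{k-1})$$
*satisfies (1), with $\zeta=(z,0,\dots,0)$.*

*Proof.* Let $u_k=Mv_kx_k-p_k$, so that $u_k\ge(M-1)v_kx_k$. Define $\zeta$ by $(M-1)v_0\zeta_0=u_0$ and
$$(M-1)v_kH_k\zeta_k=u_k-u_{k-1}-M(v_k-v_{k-1})x_{k-1}.$$
These numbers are non-negative by (1). Induction using (3) gives
$$(M-1)v_kx_k\le u_k\le(M-1)v_kH_k(\zeta_0+\dots+\zeta_k).$$
The expected utility is $\sum_kc_k\zeta_k+M\sum_{k<J}S_{k+1}(v_{k+1}-v_k)x_k$. Subtracting it from the expectation of $Mv_kx_k$ gives the formula for $R$.

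In the standard menu, $x_k/H_k$ is non-increasing. By (3), this says that $Mv_k(x_k-x_{k-1})\le v_kx_k-v_{k-1}x_{k-1}$. Hence $p_k\le v_kx_k$. The other claims are immediate. ∎

In a standard menu, type $k$ receives the whole item once $z\ge1/H_k$. This creates a kink in the revenue as a function of $z$. We will use rare high types to place these kinks where we need them.

**Lemma 7 (Step 3).** *There is a polynomial $q$, depending only on $M$, with the following property. Take a balancing problem and an integer $B$, of total size $N$, such that $\Phi$ has a minimizer $\pi$ with $|\pi|\le B-1$. Given these and a rational $0<\varepsilon\le2^{-q(N)}$, one can compute in polynomial time a market and a rational $C$ such that:*

*(a) $|\mathrm{OPT}-C-\varepsilon^2\min\Phi|\le2^{q(N)}\varepsilon^3$.*

*(b) Suppose $\varphi_1(s)=\kappa(\theta-s)^+$ with $\kappa>0$ and $|\theta|\le B-1$. There is a polynomial-time map $a\mapsto\mathbf v(a)$ into the support such that, in every $\varepsilon^3$-optimal auction and whenever $\pi(a)\ne\theta$,*
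$$\big|x_1(\mathbf v(a))-\mathbf 1[\pi(a)<\theta]\big|\le\frac{2^{q(N)}\varepsilon}{|\pi(a)-\theta|}.$$

*Proof.* In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}(N)}$ that do not depend on $\varepsilon$. By adding players with $K_i=1$ and $\varphi_i=0$, assume that $n-1\ge4M/(M-1)$. Put
$$\gamma=\frac{M-1}3,\qquad b_1=\varepsilon^2,\qquad b_i=\frac{1-\varepsilon^2}{n-1}\quad(i\ge2).$$
Each player becomes a bidder. We drop the index $i$ while discussing one of them.

Let the maximal affine pieces of $\varphi$ on $[-B,B]$ have lengths $\lambda_j$ and slopes $-\eta_j$. Then $\sum_j\lambda_j=2B$, and
$$\rho(y):=\min_{|s|\le B}\{\varphi(s)+sy\}=\varphi(B)-By+\sum_j\lambda_j\min(y,\eta_j).\tag{4}$$

**The distribution.** Types $0,\dots,K-1$ are *ordinary*, and types $K,\dots,J$ are *rare*. We choose $H$ first. Set
$$H_k=1+\frac{\varepsilon kg}b\quad(k<K),\qquad H_K=H_{K-1}\frac{M-\varepsilon^3}{M-1}.$$
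The numbers $1/(b+\varepsilon\eta_j)$ lie in $(H_K,2/b]$. For bidder 1 this uses $\eta_j\ge0$. Take the geometric sequence that starts at $H_K$, has ratio $(2M-1)/(2M-2)$, and stops at its first term above $4/b$. Its union with the numbers $1/(b+\varepsilon\eta_j)$, in increasing order, is $H_K<\dots<H_J$.

Equation (3) now prescribes the ratios $v_{k-1}/v_k=M-(M-1)H_k/H_{k-1}$. All of them lie in $(0,1)$, and $v_{K-1}/v_K=\varepsilon^3$.

For the rare types, set $d_J=\gamma$, set $d_k=\varepsilon\lambda_j/H_k$ if $H_k=1/(b+\varepsilon\eta_j)$, and set $d_k=0$ otherwise. This determines $r_k=\frac1M\sum_{l\ge k}d_l$ for $k\ge K$. In particular, $Mr_K=\gamma+O(\varepsilon)$. Fix the scale of the values by the linear equation
$$\frac1K\sum_{k<K}v_kH_k-Mr_KH_{K-1}=\frac1K\sum_{k<K}H_k-\varepsilon B.\tag{5}$$
Then $v_k=1+\gamma+O(\varepsilon)$ for $k<K$. Finally, put $S_k=(K-k)/K$ for $k<K$ and $S_k=r_k/v_k$ for $k\ge K$. This sequence is strictly decreasing, and $S_K=O(\varepsilon^3)$. The distribution is computable in polynomial time.

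Summation by parts and (3) show that the left side of (5) equals $\sum_{k<K}d_kH_k-c_0$.

**A bound for one bidder.** Fix the other bids, and take any $(x,p)$ satisfying (1). With $\zeta$ as in Lemma 6, put $z=\sum_k\zeta_k$ and $y=(z-b)/\varepsilon$. Take any $s_0,\dots,s_{K-1}\in[-B+1,B-1]$, and let
$$\hat s=\frac1K\sum_{k<K}s_kH_k\in[-B,B].$$
We claim that
$$R-\frac1K\sum_{k<K}(1+\varepsilon s_k)x_k\le C_i-\varepsilon b\hat s+\varepsilon^2\varphi(\hat s)-\Delta,\tag{6}$$
where $C_i=\gamma+\varepsilon bB-\varepsilon^2\varphi(B)$ and
$$\Delta=\varepsilon^2\big(\varphi(\hat s)+\hat sy-\rho(y)\big)+\sum_{k\ge K}d_k\big(\min(1,zH_k)-x_k\big).\tag{7}$$
Every term of (7) is non-negative. We also claim equality in (6) for standard menus with $1/H_J\le z\le1/H_{K-1}$.

For $k<K$, let
$$e_k=d_k-\frac{1+\varepsilon s_k}K=\frac{M(1+\gamma)-1}K-\gamma\,\mathbf 1[k=K-1]+O(\varepsilon).$$
This is positive because $K\le3$. By Lemma 6, the left side of (6) is at most
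$$\sum_{k\ge K}d_kx_k+\sum_jE_j\zeta_j,\qquad\text{where }E_j=\sum_{j\le k<K}e_kH_k-c_j.$$
Equation (5) gives $E_0=-\varepsilon(B+\hat s)$. For $1\le j<K$, we have $c_j=(M-1)(1+\gamma)(K-j)/K+O(\varepsilon)$, so $E_j=-j\gamma/K+O(\varepsilon)$. For $j\ge K$, we have $E_j=-c_j\le-(M-1)\gamma/M$. Thus $E_0$ is the largest coefficient, and
$$\sum_jE_j\zeta_j\le-\varepsilon z(B+\hat s).$$
Moreover,
$$\sum_{k\ge K}d_k\min(1,zH_k)\le\gamma+\varepsilon\sum_j\lambda_j\min(z,b+\varepsilon\eta_j).$$
Substituting $z=b+\varepsilon y$ and using (4) gives (6). Every step is tight for the stated standard menus.

**The upper bound on revenue.** Identify $A$ with the profiles of ordinary types. For any fixed bids of the others, $0\le R\le\sum_kd_k=Mv_0$. The distribution of the others' types is within $O(\varepsilon^3)$, in total variation, of the uniform distribution on their ordinary types. So the revenue of a truthful auction is $\sum_i\mathbb E R_i(a_{-i})+O(\varepsilon^3)$.

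Apply (6) on each $i$-line with $s_k=\pi(k,a_{-i})$. Then
$$\hat s_i=\mathbb E_i\pi+O(\varepsilon),\qquad\sum_ib_i\,\mathbb E\hat s_i=\mathbb E[\pi(1+\varepsilon G)].$$
Sum the resulting inequalities, using $\sum_ix_i\le1$ and $1+\varepsilon\pi>0$. With $C=1+\sum_iC_i$, we obtain
$$\mathsf{rev}\le C+\varepsilon^2\Phi(\pi)-\sum_i\mathbb E\Delta_i+O(\varepsilon^3).\tag{8}$$

**A matching auction.** Since $0\in\partial\Phi(\pi)$, there are numbers $y_i(a_{-i})\in-\partial\varphi_i(\mathbb E_i\pi)$ with
$$\sum_iy_i(a_{-i})=-G(a)\quad\text{for all }a\in A.$$
They are $O(1)$, and $y_1\ge0$. Set $z_i=b_i+\varepsilon y_i$ for $i\ne2$, and
$$z_2=1-\sum_{i\ne2}H_{i,a_i}z_i=b_2+\varepsilon y_2+O(\varepsilon^2).$$
Because $K_2=1$, the number $z_2$ depends only on $a_{-2}$. Each $z_i$ lies in the range where (6) is tight.

Offer bidder $i$ the standard menu with parameter $z_i(a_{-i})$ when all other bidders are ordinary, and nothing otherwise. If all bidders are ordinary, the allocations sum to exactly 1. If not, at most one bidder is served. So the allocation is feasible, and Lemma 1 applies.

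The expression $\varphi_i(s)+sy-\rho_i(y)$ vanishes at $(s,y)=(\mathbb E_i\pi,y_i)$, and the arguments used in (7) differ from these by $O(\varepsilon)$. Hence $\Delta_i=O(\varepsilon^3)$. The computation that gave (8) now shows that the revenue is at least $C+\varepsilon^2\Phi(\pi)-O(\varepsilon^3)$. This proves (a).

**Reading the price.** Consider an $\varepsilon^3$-optimal auction. By (a) and (8), and because $|A|\le3^n$, we have $\Delta_1=O(\varepsilon^3)$ at every $a$. Since $K_1=1$, we have $\hat s_1=\pi(a)$.

Let $k$ be the rare type of bidder 1 that belongs to the slope $-\kappa$. Then
$$zH_k=\frac{\varepsilon+y}{\varepsilon+\kappa},\qquad d_k\ge\varepsilon^2\kappa.$$
Let $\mathbf v(a)$ be the profile in which bidder 1 has type $k$ and the others have types $a_{-1}$. From (7),
$$x_1(\mathbf v(a))=\min\Big(1,\frac{\varepsilon+y}{\varepsilon+\kappa}\Big)+O(\varepsilon),\qquad\varphi_1(\pi(a))+\pi(a)y-\rho_1(y)=O(\varepsilon).$$
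Taking $s=\theta$ in (4) gives $\rho_1(y)\le\theta y$. There are two cases.

- If $\pi(a)>\theta$, then $(\pi(a)-\theta)\,y\le O(\varepsilon)$.
- If $\pi(a)<\theta$, then $(\theta-\pi(a))(\kappa-y)\le O(\varepsilon)$.

In both cases (b) follows, since $|\pi(a)-\theta|\le2B$. ∎

We now complete the proof of the main theorem.

*Proof of Theorem 2.* Apply Lemmas 4 and 5. Replace $\varphi_1=0$ by $\varphi_1(s)=\kappa(\theta-s)^+$, where $\theta=s^*+D/2$, and let $\pi$ be a minimizer. Let $a$ be the profile that Lemma 5 assigns to the string $w0^{m-\ell}$. By Lemma 5(a) and (2), $\pi(a)\le\theta-D/4$ if $w\in L$, and $\pi(a)\ge\theta+D/4$ otherwise. Apply Lemma 7(b) with $\varepsilon=2^{-q(N)}D/400$, and take $\beta=\varepsilon^3$ and $\mathbf v(w)=\mathbf v(a)$. ∎

## 4 Optimal Auction Design for a Single Bidder with a Private Target

We now consider one bidder whose initial value $t$ and target $t/v\ge1$ are both private. Her type $(t,v)$ has an arbitrary finitely supported distribution with $0<v\le t$. Let $v_1<\dots<v_N$ be the possible values, let $v_0=0$, and let $\mathcal T$ be the set of possible initial values. Define the revenue curves
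$$R_j(\sigma)=\sigma\Pr[t\ge\sigma,\ v\ge v_j].$$

**Definition 3 (Ladder).** A ladder of height $h\le N$ is given by slopes $\sigma_1\le\dots\le\sigma_h$ in $\mathcal T$ with $\sigma_j\ge v_j$. For $0\le j\le h$, it offers the allocation $q_j$ at price $v_jq_j$, where
$$q_h=1,\qquad q_{j-1}=q_j\,\frac{\sigma_j-v_j}{\sigma_j-v_{j-1}}.$$

Moving from option $j-1$ to option $j$ costs $\sigma_j(q_j-q_{j-1})$. It is therefore optimal for type $(t,v)$ to take the last option with $\sigma_j\le t$ and $v_j\le v$, or option 0 if there is none. This is a truthful auction with revenue $\sum_j(q_j-q_{j-1})R_j(\sigma_j)$.

Appending a slope $\sigma$ to a ladder of height $j-1$ and revenue $W$ gives revenue
$$U_j(W,\sigma)=\frac{(\sigma-v_j)W+(v_j-v_{j-1})R_j(\sigma)}{\sigma-v_{j-1}}.$$
This is the height at $v_j$ of the line through $(v_{j-1},W)$ and $(\sigma,R_j(\sigma))$. It is non-decreasing in $W$.

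**Theorem 8.** *For one bidder with any finitely supported distribution of $(t,v)$, some ladder is optimal among all truthful auctions. Put $W_0\equiv0$ and, for $\sigma\in\mathcal T$ with $\sigma\ge v_j$,*
$$W_j(\sigma)=\max\{U_j(W_{j-1}(\sigma'),\sigma'):\sigma'\in\mathcal T,\ v_j\le\sigma'\le\sigma\}.$$
*Then $\mathrm{OPT}=\max_jW_j(\max\mathcal T)$, and an optimal ladder can be found with $O(N|\mathcal T|)$ arithmetic operations after sorting.*

*Suppose in addition that each ratio $R_{j+1}/R_j$ is non-decreasing where it is defined. Start from $w_0=0$, let $\sigma_j$ be the largest maximizer of $U_j(w_{j-1},\sigma)$ over $\sigma\in\mathcal T$ with $\sigma\ge v_j$, and let $w_j$ be the maximum. Stopping at a height that maximizes $w_j$ gives an optimal ladder.*

*Proof.* We first pass to a convex price, as in [18]. Take a truthful auction on the support and add the option $(0,0)$ to its menu. Let $V(t)$ be the maximum of $tx-p$ over this menu, ignoring affordability. For $x\in[0,1]$, put
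$$P(x)=\max_{0\le t\le\max\mathcal T}\{tx-V(t)\}.$$
This function is convex, has $P(0)=0$ and slopes in $[0,\max\mathcal T]$, and lies below every menu point. Let $z_j=\max\{x:P(x)\le v_jx\}$.

Consider a type $(t,v_j)$ with outcome $(x^\circ,p^\circ)$, and let $x_t$ be the largest maximizer of $tx-P(x)$. Note that $x^\circ\le z_j$. We claim that $p^\circ\le P(\min(x_t,z_j))$.

- If $z_j<x_t$, then $P(z_j)=v_jz_j\ge v_jx^\circ\ge p^\circ$.
- Suppose $x_t\le z_j$. Every menu point attaining $V(t)$ lies on the graph of $P$, at or before $x_t$, and so is affordable. Hence $(x^\circ,p^\circ)$ is such a point, and $p^\circ\le P(x_t)$.

Write $P'$ for the right derivative. Taking expectations, the revenue is at most $I_N$, where
$$I_j=\sum_{l\le j}\int_{z_{l-1}}^{z_l}R_l(P'(x))\,dx.$$

Next, we build ladders of increasing height, with revenues $w_j$, such that $I_j\le z_jw_j$ as long as $z_j<1$. Start with $w_0=0$. If $z_0=1$, the revenue is zero and there is nothing to prove.

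Suppose $z_{j-1}<1$. Then $P(z_{j-1})=v_{j-1}z_{j-1}$, and $P'\ge v_{j-1}$ from that point on. For $x\in[z_{j-1},z_j]$ with $x<1$, let $\sigma(x)$ be the least element of $\mathcal T$ that is at least $\max(P'(x),v_j)$. By convexity, each $\sigma(x)$ is at least every slope chosen earlier. Among them, append the one for which the line $\mathcal L$ through $(v_{j-1},w_{j-1})$ and $(\sigma(x),R_j(\sigma(x)))$ has the largest slope. Then $w_j=\mathcal L(v_j)$.

Fix such an $x$. Since $t\ge v$,
$$Q:=\Pr[t\ge P'(x),\ v\ge v_j]=\Pr[t\ge\sigma(x),\ v\ge v_j].$$
These types buy the top option of the previous ladder, so $\mathcal L(v_{j-1})\ge v_{j-1}Q$. By the choice of $\mathcal L$, we also have $\mathcal L(\sigma(x))\ge\sigma(x)Q$. Interpolating gives $\mathcal L(P'(x))\ge R_j(P'(x))$. As $\mathcal L$ is affine,
$$I_j\le z_{j-1}\mathcal L(v_{j-1})+\int_{z_{j-1}}^{z_j}\mathcal L(P'(x))\,dx=z_j\,\mathcal L\big(P(z_j)/z_j\big),$$
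where the right side is read as zero if $z_j=0$.

If $z_j<1$, the right side is $z_jw_j$ and the induction continues. If $z_j=1$, then $P(1)\in[v_{j-1},v_j]$, and $I_N=I_j\le\max(w_{j-1},w_j)$. In either case we end with a ladder that earns at least $I_N$. So some ladder is optimal.

Since $U_j$ is non-decreasing in $W$, the number $W_j(\sigma)$ is the best revenue of a ladder with height $j$ and slopes at most $\sigma$. Running sums and running maxima give the operation count.

For the last assertion, it suffices to show that the greedy slopes are non-decreasing, since the greedy $w_j$ bounds the revenue of every ladder of height $j$. If $\sigma_j<v_{j+1}$, then $\sigma_{j+1}>\sigma_j$. Otherwise, let $\mathcal L$ be the line chosen at step $j$, and let $\lambda=R_{j+1}(\sigma_j)/R_j(\sigma_j)\le1$, with $0/0=1$. For $\sigma\in\mathcal T\cap[v_{j+1},\sigma_j]$,
$$R_{j+1}(\sigma)\le\lambda R_j(\sigma)\le\lambda\mathcal L(\sigma).$$
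On $[v_j,\sigma_j]$, the line $\lambda\mathcal L$ lies below the chord from $(v_j,w_j)$ to $(\sigma_j,R_{j+1}(\sigma_j))$. So no smaller slope beats $\sigma_j$ at step $j+1$. ∎

## 5 Conclusion

Under ex post ROI constraints, truthful auctions are almost as easy to describe as in Myerson's setting. Optimal auctions are not: for every fixed rational target above 1, they can be forced to decide any language in EXP. For one bidder with finitely many types, the problem has a simple solution even when the target is private.

Our construction relies on irregular distributions that differ between bidders. It does not settle the complexity for identically distributed bidders or under DMR. It also leaves open whether a $(1-\varepsilon)$-optimal auction can be evaluated in time polynomial in the input size and $1/\varepsilon$.

## References

1. S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, S. Zuo. The landscape of auto-bidding auctions: value versus utility maximization. EC 2021.
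2. B. Berzack, R. Oshman, I. Talgam-Cohen. Optimal auction design for constrained buyers. arXiv:2606.30776, 2026.
3. R. Cavallo, P. Krishnamurthy, M. Sviridenko, C. Wilkens. Sponsored search auctions with rich ads. WWW 2017.
4. Y.-K. Che, I. Gale. The optimal mechanism for selling to a budget-constrained buyer. Journal of Economic Theory, 2000.
5. C. Daskalakis, A. Deckelbaum, C. Tzamos. The complexity of optimal mechanism design. SODA 2014.
6. N. Devanur, S. M. Weinberg. The optimal mechanism for selling to a budget constrained buyer: the general case. EC 2017.
7. S. Dobzinski, H. Fu, R. Kleinberg. Optimal auctions with correlated bidders are easy. STOC 2011.
8. E. Elkind. Designing and learning optimal finite support auctions. SODA 2007.
9. N. Golrezaei, I. Lobel, R. Paes Leme. Auction design for ROI-constrained buyers. WWW 2021.
10. P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. EC 2015.
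11. Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. ITCS 2016.
12. Y. T. Kalai, R. Raz, R. D. Rothblum. How to delegate computations: the power of no-signaling proofs. STOC 2014; Journal of the ACM, 2022.
13. B. Liu, Z. Liu, Z. Wang. Optimal multi-item auctions with i.i.d. values. arXiv:2610.11051, 2026.
14. H. Lv, X. Bei, Z. Zheng, F. Wu. Auction design for bidders with ex post ROI constraints. arXiv:2310.02064, 2023.
15. R. Myerson. Optimal auction design. Mathematics of Operations Research, 1981.
16. C. Papadimitriou, G. Pierrakos. Optimal deterministic auctions with correlated priors. arXiv:1011.1279, 2010.
17. R. Wilson. *Nonlinear Pricing*. Oxford University Press, 1993.
18. Z. Zhuang, Q. Yu, Y. Wang, K. Wang, Z. Wang. Auction design with ROI-constrained bidders: truthfulness and revenue maximization. arXiv:2609.16522, 2026.

## Appendix A. Proof of Lemma 4 (Step 1 of Theorem 2)

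A strategy for $k$ provers gives, for each tuple of questions $q=(q_1,\dots,q_k)$, a distribution $P(u\mid q)$ on tuples of answers. It is *non-signaling* if the marginal on any set of provers depends only on the questions to that set. We use the following result.

**Theorem (Kalai, Raz and Rothblum [12]).** *Every language in $\mathsf{EXP}$ has a one-round proof system with a randomized polynomial-time verifier and polynomially many provers, with the following guarantees. On inputs in the language, some non-signaling strategy is accepted with probability at least $0.9$. On other inputs, every non-signaling strategy is accepted with probability at most $0.1$.*

Apply this to $L$ and to its complement. By padding, the two verifiers use the same numbers of provers, message bits and coins on all inputs of length $\ell$.

**Strategies as arrays.** Let $b=(b_1,\dots,b_k)$ be a bit string of the same format as $u$. Let $q|b$ be $q$ with $q_i$ replaced by zeros whenever $b_i$ is the zero string. For $U$ with values in $[-1,1]$, put
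$$F(w,q,u)=1+\sum_{b\ne0}(-1)^{u\cdot b}\,U(w,b,q|b).\tag{9}$$
If $F\ge0$, then $2^{-|u|}F$ is a non-signaling strategy for each $w$. Indeed, the marginal on a set of provers involves only the terms with $b$ supported on that set. Conversely, Fourier expansion puts every non-signaling strategy in this form.

Let $r$ denote the coins, let $D=2^{|r|+|u|}$, and define
$$Z(w)=\sum_{r,q,u}\mathbf 1[\text{on input $w$ and coins $r$, the verifier asks $q$ and accepts $u$}]\;F(w,q,u).\tag{10}$$
When $F\geq0$, the acceptance probability is $Z(w)/D$. Define $U'$, $F'$ and $Z'$ in the same way for the complement of $L$.

**Computing with arrays.** Each of the following operations defines a new array by a constant number of equations.

- *Fixing* a bit gives $X^{j\leftarrow c}(\alpha)=X(\alpha^{j\leftarrow c})$. This takes two copy equations.
- *Selection* gives $\mathrm{sel}_j(X_0,X_1)(\alpha)=X_{\alpha_j}(\alpha)$. This also takes two copy equations, and it lets us duplicate an array.
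- *Addition* and *subtraction* take one sum equation, after duplicating an operand if necessary.

We can sum over bit $j$ by forming $X^{j\leftarrow0}+X^{j\leftarrow1}$.

We can also multiply $X$ by a predicate of the index that is computed by a NAND circuit. Reserve one work bit per gate, on which $X$ does not depend. Start with $\mathrm{sel}_o(0,X)$, where $o$ is the output bit. Go through the gates in reverse topological order. For a gate $h=\mathrm{NAND}(i,j)$, replace the current array $V$ by
$$\mathrm{sel}_i\big(V^{h\leftarrow1},\ \mathrm{sel}_j(V^{h\leftarrow1},V^{h\leftarrow0})\big).$$
This substitutes the value of the gate for its work bit. The final array is the required product, and it does not depend on the work bits.

Let the index consist of $w,q,q',u,b,r$ and the work bits. Start with the constant arrays 0 and 1, and two free arrays with interval $[-1,1]$. Fixing the unused bits turns the free arrays into $U(w,b,q')$ and $U'(w,b,q')$. In (9), sum over $b$ and $q'$ with the predicate "$b\ne0$ and $q'=q|b$", treating the two signs separately. In this way, polynomially many operations, say $T$, produce $F$, $F'$, $Z$, $Z'$ and $Z+Z'$.

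The output $Y^*$ is $Z'$. For the variant with one given word, also fix the first $\ell$ bits of $Z'$ to that word, counting these operations in $T$.

Give all computed arrays the interval $[-2^T,2^T]$, which contains their exact values. Then shrink intervals to impose
$$F\ge0,\qquad F'\ge0,\qquad Z+Z'\ge0.9D,\qquad|Y^*|\le D.$$
A $0$-solution exists: for each $w$, use a successful strategy for the true statement and any non-signaling strategy for the false one.

**Tolerance to errors.** Let $\tau=2^{-T}/100$, and take a $\tau$-solution. Write bars for the arrays computed exactly from its free arrays. An operation turns an error bound $e$ into at most $2e+\tau$, so every array is within $0.01$ of its barred version.

In particular, $\bar F\ge-0.01$. Thus $(\bar F+0.01)/1.01$ is non-negative and has the form (9). If $w\notin L$, soundness gives $\bar Z(w)\le0.101D$. Since $\bar Z+\bar Z'\ge0.9D-0.01$ and $D\ge1$, we get $Y^*\ge0.799D-0.02\ge3D/4$.

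If $w\in L$, the same argument gives $\bar Z'(w)\le0.101D$. Also $\bar Z'(w)\ge-0.01D$, because (10) has at most $D$ non-zero terms. Hence $|Y^*|\le D/4$.

Finally, the equations are homogeneous, so we may divide all intervals, $\tau$ and $D$ by $2^T$. ∎

## Appendix B. Proof of Corollary 3

**Part 1.** By Lemma 1, an optimal auction is obtained from a linear program of exponential size. Hardness is Theorem 2. By the time hierarchy theorem, some $L\in\mathsf{EXP}$ is not decidable in time $O(4^\ell)$. For large $\ell$, its instances have size at most $\ell^d$ for a constant $d$. Take $c=1/d$.

**Part 2.** Accepting $w$ exactly when bidder 1 wins at $\mathbf v(w)$ decides $L$ with error at most $0.01$. The market depends only on $\ell$, so a circuit for that market serves all inputs of length $\ell$. Amplification and fixing the coins make the circuit deterministic.

**Part 3.** Use the variant of Lemma 4 for one word $w$, and apply Lemma 5. Let $\psi(s)=-\kappa(D-|s-s^*|)^+$ and $\Phi_1(\pi)=\Phi_0(\pi)+\mathbb E\psi(\pi)$. By Lemma 5(b), $\Phi_1$ is also a balancing problem. At a minimizer of either problem, only profiles of level $s^*$ contribute to $\mathbb E\psi(\pi)$. Put $\mu=\kappa D2^m/|A|$.

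- If $w\in L$, evaluating $\Phi_1$ at a minimizer of $\Phi_0$ gives $\min\Phi_1\le\min\Phi_0-3\mu/4$.
- If $w\notin L$, a minimizer of $\Phi_1$ has $\mathbb E\psi(\pi)\ge-\mu/4$, so $\min\Phi_1\ge\min\Phi_0-\mu/4$.

By Lemma 7(a), two optimal revenues determine these two minima within $\mu/10$. This decides whether $w\in L$.

**Part 4.** Take the market of Theorem 2, and multiply each value $v_i$ by $1+\xi_i$. Here the $\xi_i$ are independent and have the symmetric triangular density on $[0,\bar\xi]$. Choose $\bar\xi$, of polynomial bit length, so that no perturbed value reaches the next support point and $\bar\xi$ times the largest value is at most $\beta/100$. The new distributions have continuous piecewise linear densities. By Lemma 1, their optimal revenue is at least the original $\mathrm{OPT}$.

Take a $(\beta/100)$-optimal auction for the new distributions. For fixed $\xi$, restrict it to the correspondingly scaled support, and divide bidder $i$'s payments by $1+\xi_i$. The result satisfies (1) for the original market. Its revenue $R(\xi)$ is therefore at most $\mathrm{OPT}$, while
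$$\mathbb E_\xi R(\xi)\ge\frac{\mathrm{OPT}-\beta/100}{1+\bar\xi}\ge\mathrm{OPT}-\frac\beta{50}.$$
By Markov's inequality, $R(\xi)\ge\mathrm{OPT}-\beta$ with probability at least $0.98$. For such $\xi$, Lemma 1 shows that the restricted allocation is that of a $\beta$-optimal auction. Theorem 2 then applies at the profile $\big((1+\xi_i)v_i(w)\big)_i$. ∎
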